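# Robust Sparse Regression: The $k^2$ Barrier Holds for Every Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators for $k$-sparse regression with a constant fraction of corrupted covariates and responses use about $k^2$ samples, although about $k\log d$ suffice statistically. The extra factor enters through a semidefinite relaxation of sparse PCA. We prove, with no complexity assumption, that no other relaxation removes it. With $n\le k^{2-\gamma}$ samples and $k^2\le d\le \mathrm{poly}(k)$, a relaxation that certifies bounded sparse variance on clean Gaussian data must have size $\exp(\Omega(k^{\gamma/5}))$. We then determine the sample exponent of semidefinite certificates for robust sparse linear equations. It is 2 for a small corruption fraction and identity covariance, and it rises to $4,6,\dots$ at explicit thresholds. Both lower bounds follow from a meta-theorem, valid for any i.i.d. model, that turns a low-degree bound into a lower bound on the size of semidefinite programs. Its proof shows that redrawing a few samples and declaring them outliers shrinks the negative part of the pseudo-calibrated moment matrix by a factor of four.

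## 1 Introduction

In robust sparse regression we observe $y_i=\langle x_i,\beta^*\rangle+\xi_i$, with $x_i\sim N(0,\Sigma)$, $\xi_i\sim N(0,\sigma^2)$ and $k$-sparse $\beta^*\in\mathbb R^d$, after an adversary has replaced an $\epsilon$-fraction of the pairs. For constant $\epsilon$, exponential-time estimators need $O(k\log d)$ samples [16]. Liu, Shen, Li and Caramanis [23] gave a polynomial-time estimator, exact when $\sigma=0$, that uses about $k^2\log d$ samples.

Their estimator discards points until a semidefinite program (SDP) certifies that no sparse direction has large variance. On clean data the true variance is bounded once $n\gtrsim k\log d$, but their SDP certifies this only when $n$ is about $k^2$. A better relaxation in the same filter would therefore save samples. So might an SDP that searches for the parameter and the inliers together.

The existing evidence against such improvements rests on unproved conjectures, or concerns statistical queries, low-degree tests, or one hierarchy of relaxations. We prove unconditional lower bounds for both approaches in terms of the size of the SDP.

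### 1.1 Related work

**Robust sparse regression.** Trimming tolerates $\epsilon\approx1/\sqrt k$ with nearly linear sample size [8]. Constant $\epsilon$ is handled with about $k^2$ samples in [2, 22, 23]. Statistical query lower bounds appear in [10, 11, 13, 22]. We use their method of matching Gaussian moments along a hidden direction, conditionally on the response. Brennan and Bresler [4] derive the $k^2$ barrier from a variant of the planted clique conjecture. Adil et al. [1] study the role of the condition number in the dense case.

**Relaxations of sparse PCA.** The basic relaxation is from [9]. Its limits were shown in [20], and those of the sum-of-squares (SoS) hierarchy in [18, 24, 26]. For SoS with uniform weights, a lower bound like our Theorem 3.1 is thus already known [26]. Ding et al. [14] certify restricted isometry in time $\exp(\widetilde O(k^2/n))$ and give matching low-degree evidence. SoS lower bounds for dense non-Gaussian component analysis are in [12].

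**General semidefinite programs.** Lee, Raghavendra and Steurer [21] proved the first superpolynomial lower bounds for general SDP relaxations of explicit problems, by approximating a certificate with low-degree squares. Their hard instances are small instances embedded in many variables, unlike i.i.d. data. Brown-Cohen and Raghavendra [7] treat linear programs on random constraint satisfaction problems.

Our candidate SDP solution comes from pseudo-calibration [3]. Hopkins et al. [18] used resampling to pass from SoS to low-degree matrix polynomials. They and [27] conjectured that scalar low-degree bounds imply SoS lower bounds. Theorem 2.2 proves a version of this prediction, with a polynomial loss in the degree, that extends beyond SoS to general SDPs. To our knowledge, this theorem and the contraction argument behind it are new.

### 1.2 Main contributions

- **A meta-theorem** (Section 2). If a planted model is invisible to degree $O(\log^5(mn))$ in the sense of Definition 2.1, then no SDP certificate of size $m$ rules it out on null data, up to a small loss in the inlier fraction.
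- **The filter's relaxation is optimal** (Section 3). For $d\ge k^2$ and $n\ll k^2$, every relaxation of sparse PCA of size $m$ has value at least $k/(\sqrt n\,\mathrm{polylog}(mnd))$ on clean data, even after half the points are removed. The relaxation in [23] has value $1+O(k\sqrt{\log d/n})$.
- **Exact exponents for robust sparse equations** (Sections 4 and 5). Polynomial-size certificates need about $k^{2t}$ samples, and this many suffice, for an explicit integer $t$. For a covariance of condition number $\kappa$, we have $t\ge2$ once $\epsilon>1/(\kappa+1)$.

These results are integrality gaps. They concern what SDPs can certify, and they do not exclude arbitrary polynomial-time estimators.

### 1.3 Setup, notation and outline

We consider two uses of an SDP. In the first, it is the variance test inside a filter.

**Definition 1.1.** A *relaxation of sparse PCA of size $m$* is a set $\mathcal H$ of symmetric $d\times d$ matrices that contains $vv^\top$ for every $k$-sparse unit vector $v$, and is an affine image of the intersection of the $m\times m$ positive semidefinite cone with an affine subspace.

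The set $\{H\succeq0:\operatorname{tr}H=1,\ \|H\|_{1,1}\le k\}$ used in [23] has size $O(d^2)$. In the second use, the SDP also selects the inliers.

**Definition 1.2.** A *fitting problem* consists of a probability space $(\mathcal Z,Q)$, a parameter set $V$, and measurable sets $C_v\subseteq\mathcal Z$ for $v\in V$. Given data $Z=(z_1,\dots,z_n)$, a pair $(v,w)\in V\times\{0,1\}^n$ is *feasible* if $z_i\in C_v$ whenever $w_i=1$. Let $\mathrm{opt}(Z)$ be the largest value of $|w|/n$ over feasible pairs, where $|w|=\sum_iw_i$.

**Definition 1.3.** An *$\ell$-local system of size $m$* is a vector $\psi$ of $m$ features, including the constant 1, of the form
$$\psi_a(v,w;Z)=w_{S_a}\,\varphi_a(v,Z_{S_a}),\qquad S_a\subseteq[n],\quad |S_a|\le\ell .$$
Here $w_S=\prod_{i\in S}w_i$, and the $\varphi_a$ are arbitrary real functions, measurable in the data. The system *certifies* $\mathrm{opt}\le b$ at $Z$ if some matrix $A\succeq0$ satisfies
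$$b-|w|/n=\psi^\top A\psi\qquad\text{for every feasible }(v,w).\tag{1}$$

The features are fixed in advance and need not be polynomial or symmetric. The matrix $A$ may depend on all the data in any way. Equation (1) is dual to the SDP whose variable is the moment matrix of $\psi$ and which enforces every linear relation valid on feasible pairs.

The definition includes degree-$\ell$ SoS proofs from $w_i^2=w_i$, axioms $w_i\,g(v,z_i)\ge0$, and polynomially many axioms on $v\in\mathbb R^d$ and its support. For these, take as features the monomials times square roots of products of axioms. The locality is $O(\ell)$ and the size is $(nd)^{O(\ell)}$. As in [3], $|w|$ is the objective. Axioms that couple many samples are not included.

**Notation.** We write $q=\min\{k,\sqrt d\}$, so $q=k$ when $d\ge k^2$. A function of $Z$ has *degree* at most $r$ if it is a sum of functions that each depend on at most $r$ samples. Norms of functions are taken under $Q^n$. The constants $c,C$ may change from line to line. Sections 2–5 state the results, and the appendices prove them.

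## 2 From low-degree bounds to semidefinite lower bounds

**Definition 2.1.** A *planted family of fit $\alpha$* is a finitely supported distribution $\pi$ on $V$ together with probability densities $L_v\in L^2(Q)$ such that $\mathbb E_{v\sim\pi}\mathbb E_Q[L_v1_{C_v}]\ge\alpha$. With $u,v$ drawn independently from $\pi$, put
$$\chi(u,v)=\mathbb E_Q[L_uL_v]-1,\qquad \Delta_D=\sum_{j=1}^D\binom nj\,\mathbb E|\chi(u,v)|^j .$$

Without the absolute values, $\Delta_D$ is the usual squared advantage of degree-$D$ tests [5].

**Theorem 2.2 (Meta-theorem).** *Consider a fitting problem with a planted family of fit $\alpha$, and an $\ell$-local system of size $m$, where $\ell\ge1$. For $\tau\in(0,1)$ let*
$$N=\ell+\lceil2\log_2(2mn)\rceil,\qquad D=\lceil7(N/\tau)^5\rceil .$$
*Then*
$$\Pr_{Z\sim Q^n}\big(\text{the system certifies }\mathrm{opt}\le\alpha-2\tau\big)\le\frac{2\sqrt{\Delta_D}+3/\sqrt n}{\tau}.$$

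*Proof sketch.* Pseudo-calibration gives a matrix $M(Z)$ that respects (1) and reports an inlier fraction near $\alpha$. It pairs nonnegatively with squares of low-degree matrix functions. We need it to do so, up to a tiny error, with every matrix function $0\preceq F\preceq I$.

Redraw a few samples and mark them as outliers. This turns $F$ into a nearly low-degree function $G$ with $0\preceq G\preceq I$. Now write
$$G=G^2+(G-G^2),\qquad 0\preceq G-G^2\preceq I/4 .$$
The first term is nearly a low-degree square. The second is an instance of the original problem at one quarter of the scale. After logarithmically many rounds the remainder is negligible. Degrees do not accumulate, because each round begins with fresh resampling. The total cost is a $\tau$-fraction of additional outliers. Appendix A gives the proof.

## 3 Filtering with an arbitrary relaxation of sparse PCA

**Theorem 3.1.** *There are universal constants $c,C>0$ with the following property. Let $\mathcal H$ be a relaxation of sparse PCA of size $m$, let $n\ge C$, and suppose that*
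$$\lambda^2:=\frac{c\,q}{\sqrt n\,\log^{5/2}(mnd)}\ge9 .$$
*For i.i.d. $x_i\sim N(0,I_d)$, with probability at least $0.99$, every probability vector $\omega$ with $\max_i\omega_i\le2/n$ satisfies*
$$\sup_{H\in\mathcal H}\Big\langle\sum_i\omega_ix_ix_i^\top,H\Big\rangle\ge\frac{\lambda^2}{10}.$$

Certifying any constant upper bound on the sparse eigenvalue therefore requires $\log(mnd)=\Omega((q^2/n)^{1/5})$. In particular, this holds for certifying restricted isometry. The basic relaxation has value at most $1+k\|\widehat\Sigma-I\|_\infty=1+O(k\sqrt{\log d/n})$ for $n\ge\log d$. So for $d\ge k^2$, the theorem is sharp up to logarithms.

The filter of [23] applies its SDP to the gradients $g_i=x_i(\langle x_i,\beta\rangle-y_i)$. At $\beta=\beta^*$ these equal $-\xi_ix_i$, and the filter stops once the SDP value is $O(\sigma^2)$.

**Corollary 3.2.** *After adjusting $c$ and $C$ in Theorem 3.1, let $n$ be even and $g_i=-\xi_ix_i$. With probability at least $0.98$, every $S\subseteq[n]$ with $|S|\ge0.9n$ and every $\mu\in\mathbb R^d$ satisfy*
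$$\sup_{H\in\mathcal H}\Big\langle\frac1{|S|}\sum_{i\in S}(g_i-\mu)(g_i-\mu)^\top,H\Big\rangle\ge\frac{\sigma^2\lambda^2}{400}.$$

With fewer than $q^2/\mathrm{polylog}(mnd)$ samples and $\sigma>0$, the filter thus discards more than a tenth of an uncorrupted data set before it can stop, whichever relaxation it uses. Both results are proved in Appendix B.

## 4 Robust sparse linear equations

We next let the SDP search directly for a sparse vector that fits most of the equations. Its value should at least distinguish a system with such a solution from one whose responses are unrelated to the covariates.

**Model 4.1.** Under $Q$, the covariate $x\sim N(0,I_d)$ is independent of the response $y\sim\nu$, where $\nu$ is a fixed law and $d\ge2$. The set $V$ consists of the $k$-sparse unit vectors, and $C_v=\{(x,y):|y-\langle x,v\rangle|\le\delta\}$.

The sets $C_v$ have probability at most $\delta$ and VC dimension $O(k\log d)$. Hence $\mathrm{opt}\le\delta+O(\sqrt{k\log d/n})$ with high probability. We ask only for a certificate of the much weaker bound $\mathrm{opt}\le1-\epsilon$.

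Let $h_j$ be the Hermite polynomials, orthonormal under $N(0,1)$, and put
$$K_t(y)=\sum_{j=0}^th_j(y)^2,\qquad \alpha_t(\nu)=\mathbb E_{y\sim\nu}\frac1{K_t(y)}.$$
Here $1/K_t$ is the classical Christoffel function, and $\alpha_0=1$.

**Theorem 4.2.** *Fix $\nu$, an integer $t\ge1$, and $\epsilon\in(0,1)$.*

*(a) Suppose $1-\epsilon<\alpha_{t-1}(\nu)$. Fix $\gamma\in(0,1/2)$, and let $q\le n\le q^{2t-\gamma}$ and $e^{-\sqrt q}\le\delta\le1$. Every $\ell$-local system of size $m$ with*
$$\ell+\log m\le q^{\gamma/(10t)}$$
*certifies $\mathrm{opt}\le1-\epsilon$ with probability $o(1)$ as $q\to\infty$.*

*(b) Suppose $1-\epsilon>\alpha_t(\nu)$. There are $C,\delta_0>0$ such that, for $n\ge C(k\log d)^{2t}$ and $\delta\le\delta_0$, a 1-local system of size $O(n+d^{2t})$ certifies $\mathrm{opt}\le1-\epsilon$ with probability at least $0.99$.*

For $k^2\le d\le\mathrm{poly}(k)$ and $\alpha_t<1-\epsilon<\alpha_{t-1}$, the sample exponent is therefore exactly $2t$. The $k^2$ lower bound holds for every constant $\epsilon>0$, even with exponentially small tolerance. Identity covariance corresponds to $\nu=N(0,1)$, for which $\alpha_1=\mathbb E(1+y^2)^{-1}\approx0.656$. In that case the exponent is 2 until $\epsilon\approx0.344$. The proof is in Appendix C.

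## 5 Robust sparse equations with unknown covariance

If we know only that $I/\kappa\preceq\Sigma\preceq I$, a unit parameter can generate noiseless responses with variance $1/\kappa$. The relaxation must then handle $\nu=N(0,1/\kappa)$.

**Corollary 5.1.** *For $\nu=N(0,1/\kappa)$, Theorem 4.2(a) applies with $t=2$ when $\epsilon>1/(\kappa+1)$, and Theorem 4.2(b) applies with $t=2$ when $\epsilon<1/3$. Between these values the sample exponent is exactly 4.*

*Proof.* We have $K_1(y)=1+y^2$ and $K_2(y)=(3+y^4)/2$. Hence $\alpha_1\ge\kappa/(\kappa+1)$ by Jensen's inequality, and $\alpha_2\le2/3$. ∎

For $k=d$, the lower bound is $d^{2-o(1)}$. Adil et al. [1] ask whether $\widetilde O(d\epsilon^2\kappa^2)$ samples suffice for efficient regression when $\epsilon\kappa$ is large. For fixed $\epsilon$ and $\kappa$, they do not suffice for certificates of this kind.

## A Proofs for the meta-theorem

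A certificate remains valid when $V$ shrinks, so we replace $V$ by the finite support of $\pi$. Write $\Delta=\Delta_D$ and $b=\alpha-2\tau$. We may assume $\Delta\le1$ and $0\le b\le1$, since otherwise the theorem is trivial. Set
$$s=\tau/N,\qquad \theta=1-s,\qquad r=\lceil3s^{-5}\rceil,\qquad D_0=2r+4\ell .$$
Using $1/s\ge N\ge\max\{3,\ell\}$ and $\ln x\le x/e$, we get
$$D_0+2\ell\le D,\qquad s^{-4}e^{-rs^4}\le4^{-N},\qquad \theta^N\ge1-\tau .\tag{2}$$

### A.1 Resampling gives low degree in $L^4$

We will square an approximation, so we need it in $L^4$. The method, a complex contraction followed by a conformal map, follows [15, 25]. Let $\mathbb E_i$ integrate out $z_i$. For $U\subseteq[n]$ and $\zeta\in\mathbb C$, define
$$T^U_\zeta=\prod_{i\notin U}\big(\mathbb E_i+\zeta(\mathrm{Id}-\mathbb E_i)\big).$$

**Lemma A.1.** *If $f$ is real and $|f|\le1$, there is a bounded real function $p$ of degree at most $r+|U|$ with $\|T^U_\theta f-p\|_4\le s^{-4}e^{-rs^4}$.*

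*Proof.* Let $\Omega$ be the set of $\zeta$ for which each factor $\mathbb E_i+\zeta(\mathrm{Id}-\mathbb E_i)$ is a contraction on complex $L^4$. This set is convex and contains 1.

We claim that it contains the disc $|\zeta|\le0.4$. Condition on the other samples. If the conditional mean of the function is zero, the claim is clear. Otherwise rescale the function to $1+X$ with $\mathbb EX=0$. We have
$$|1+X|^4=1+4\operatorname{Re}X+g(X),\qquad g(X)=2|X|^2+(2\operatorname{Re}X+|X|^2)^2 .$$
With $u=(|X|-2)_+$,
$$g(\zeta X)\le0.16\,|X|^2\big(2+(2.8+0.4u)^2\big)\le|X|^2(2+u^2)\le g(X).$$
Taking expectations proves the claim.

Next let $\phi(\omega)=1-(1-\omega)^{1/4}$ for $|\omega|<1$. Write $(1-\omega)^{1/4}=Re^{i\vartheta}$, so that $|\vartheta|<\pi/8$ and $R^4<2\cos4\vartheta$.

- If $R\le1$, then $\phi(\omega)$ is a convex combination of $1$ and $1-e^{i\vartheta}$, and $|1-e^{i\vartheta}|\le\pi/8<0.4$.
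- If $R>1$, then $|\vartheta|<\pi/12$ and $R<1.2$, so $|\phi(\omega)|^2\le(R-1)^2+R\vartheta^2<0.16$.

In both cases $\phi(\omega)\in\Omega$. The analytic $L^4$-valued function $T^U_{\phi(\omega)}f=\sum_jf_j\omega^j$ therefore has norm at most 1 on the unit disc. Cauchy's estimate gives $\|f_j\|_4\le1$.

The coefficient of $\zeta^j$ in $T^U_\zeta f$ is bounded, real, and of degree at most $j+|U|$. The same holds for $f_j$, because $\phi(0)=0$ and $\phi$ has real Taylor coefficients. Finally, $\phi(1-s^4)=\theta$. Take $p=\sum_{j\le r}(1-s^4)^jf_j$ and sum the geometric tail. ∎

### A.2 Normalizing the certificate

Let $V_S=\{v:z_i\in C_v\text{ for all }i\in S\}$. The next lemma is a local analogue of the rescaling in [6].

**Lemma A.2.** *Without changing what the system certifies, we may assume that $|\varphi_a|\le1$ and that $\varphi_a$ vanishes outside $V_{S_a}$. Whenever (1) has a solution $A\succeq0$, it then has one with $\operatorname{tr}A\le4^\ell m$.*

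*Proof.* Fix $S$ and $Z_S$, and consider the space of functions on $V_S$ spanned by the $\varphi_a$ with $S_a=S$. Choose a basis, and choose points $v_a\in V_S$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, the interpolation basis at these points is bounded by 1.

Use this basis as the new $\varphi_a$, extended by zero outside $V_S$ and padded with zero functions. With lexicographic tie-breaking, it depends measurably on $Z_S$ alone. The span of the features on feasible pairs is unchanged.

A certificate can be written as
$$b-|w|/n=\|p(v,w)\|^2,\qquad p(v,w)=\sum_Sw_S\,p_S(v),$$
where each coordinate of the vector $p_S$ lies in the space above. For $v\in V_S$ and $T\subseteq S$, the pair $(v,1_T)$ is feasible, so $\|p(v,1_T)\|\le1$. Möbius inversion gives
$$\|p_S(v)\|=\Big\|\sum_{T\subseteq S}(-1)^{|S\setminus T|}p(v,1_T)\Big\|\le2^\ell .$$
The coefficient of a nonzero feature $\psi_a$ in $p$ is $p_{S_a}(v_a)$. Give zero features the coefficient zero, and take $A$ to be the Gram matrix of these $m$ coefficients. ∎

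Let $\mathcal E$ be the event that a certificate exists. On $\mathcal E$, let $A(Z)$ be the certificate of least Frobenius norm subject to the trace bound. Elsewhere put $A(Z)=0$. This is a semialgebraic function of finitely many feature values and indicators, so it is measurable.

### A.3 The moment matrix is nearly positive semidefinite

For $\rho\in(0,1]$ and $U\subseteq[n]$, define
$$\Lambda_U^\rho(v)=\sum_{T\subseteq[n]\setminus U,\ |T|\le D_0}\rho^{|T|}\prod_{i\in T}\big(L_v(z_i)-1\big).$$
With $U=S_a\cup S_{a'}$, put
$$M^\rho_{aa'}(Z)=\mathbb E_{v\sim\pi}\Big[\varphi_a\varphi_{a'}\,\Lambda_U^\rho(v)\prod_{i\in U}\rho L_v(z_i)\Big].$$
For symmetric matrix functions, write $\langle\!\langle F,M\rangle\!\rangle=\mathbb E_Z\operatorname{tr}(FM)$. We use three properties of $M^\rho$.

**Bounded entries.** Terms with different $T$ are orthogonal, and $|\varphi_a|\le1$. By Vandermonde's identity and (2),
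$$\|M^\rho_{aa'}\|_2^2\le\mathbb E_{u,v}\Big[(1+|\chi|)^{|U|}\sum_{j=0}^{D_0}\binom{n-|U|}j|\chi|^j\Big]\le1+\Delta\le2 .\tag{3}$$

**Positivity on low-degree squares.** Dropping the restriction $|T|\le D_0$ turns $M^\rho$ into
$$\overline M^\rho=\mathbb E_v\sum_{w\in\{0,1\}^n}\psi\psi^\top\prod_{i=1}^n\big(\rho L_v(z_i)\big)^{w_i}(1-\rho)^{1-w_i}\succeq0 .$$
Each added term has more than $D_0$ mean-zero factors in distinct samples outside $U$. It is therefore orthogonal to every function of degree at most $D_0$. So for any bounded symmetric matrix function $P$ with entries of degree at most $D_0/2$,
$$\langle\!\langle P^2,M^\rho\rangle\!\rangle=\langle\!\langle P^2,\overline M^\rho\rangle\!\rangle\ge0 .\tag{4}$$

**Resampling.** Let $J\subseteq[n]$ contain each index independently with probability $s$. Obtain $Z^J$ by redrawing the samples in $J$ from $Q$. Let $\Pi_J$ be diagonal with entries $1\{S_a\cap J=\emptyset\}$, which has the effect of setting $w_i=0$ on $J$. Define
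$$(\Phi F)(Z)=\mathbb E\big[\Pi_JF(Z^J)\Pi_J\mid Z\big].$$
If $0\preceq F\preceq I$ everywhere, then $0\preceq\Phi F\preceq I$. Entrywise, $(\Phi F)_{aa'}=\theta^{|U|}T^U_\theta F_{aa'}$. The operator $T_\theta^U$ is self-adjoint, and it multiplies the term of $M^\rho_{aa'}$ indexed by $T$ by $\theta^{|T|}$. Hence
$$\langle\!\langle\Phi F,M^\rho\rangle\!\rangle=\langle\!\langle F,M^{\theta\rho}\rangle\!\rangle .\tag{5}$$

Now define
$$e(\rho)=\sup\big\{-\langle\!\langle F,M^\rho\rangle\!\rangle:\ F\text{ measurable},\ 0\preceq F\preceq I\big\}.$$
This is the expected total magnitude of the negative eigenvalues of $M^\rho$.

**Lemma A.3.** *For every $\rho\in(0,1]$,*
$$e(\theta\rho)\le\tfrac14e(\rho)+5m^34^{-N}.$$
*Consequently $e(\theta^N)\le9m^34^{-N}$.*

*Proof.* Let $0\preceq F\preceq I$ and $G=\Phi F$. By Lemma A.1 and (2), there is a bounded symmetric $P$ whose entries have degree at most $r+2\ell=D_0/2$ and lie within $4^{-N}$ of those of $G$ in $L^4$.

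Entries of $G$ are bounded by 1, and entries of $P$ have $L^4$ norm at most 2. By Hölder's inequality, each entry of $G^2-P^2$ has $L^2$ norm at most $3m4^{-N}$. Then (3) and (4) give
$$\langle\!\langle G^2,M^\rho\rangle\!\rangle\ge-3\sqrt2\,m^34^{-N}\ge-5m^34^{-N}.$$
Since $0\preceq4(G-G^2)\preceq I$, equation (5) gives
$$\langle\!\langle F,M^{\theta\rho}\rangle\!\rangle=\langle\!\langle G^2,M^\rho\rangle\!\rangle+\langle\!\langle G-G^2,M^\rho\rangle\!\rangle\ge-5m^34^{-N}-\tfrac14e(\rho).$$
This proves the first claim. For the second, iterate $N$ times from the bound $e(1)\le2m^2$, which follows from (3). ∎

### A.4 Proof of Theorem 2.2

Take $\rho=\theta^N$. By Lemmas A.2 and A.3 and the choice of $N$,
$$\langle\!\langle A,M^\rho\rangle\!\rangle\ge-9m^44^{\ell-N}\ge-1/n .\tag{6}$$

We now evaluate the left side using (1). Fix $Z\in\mathcal E$ and $v$. After multilinearization, the two sides of (1) agree as polynomials in the variables $\{w_i:z_i\in C_v\}$. For $v\in V_U$, comparing the coefficients of $w_U$ gives
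$$\sum_{a,a':\,S_a\cup S_{a'}=U}A_{aa'}\varphi_a\varphi_{a'}=\begin{cases}b,&U=\emptyset,\\-1/n,&|U|=1,\\0,&|U|\ge2.\end{cases}$$
For $v\notin V_U$ the sum is zero. Put $I_v=L_v1_{C_v}$. On $\mathcal E$ we obtain
$$\operatorname{tr}(AM^\rho)=b\,\mathbb E_v\Lambda^\rho_\emptyset(v)-\frac\rho n\sum_i\mathbb E_v\big[I_v(z_i)\Lambda^\rho_{\{i\}}(v)\big].$$

Since $0\le I_v\le L_v$, the calculation in (3), with the term $j=0$ removed, yields
$$\big\|\mathbb E_v\Lambda^\rho_\emptyset(v)-1\big\|_2^2\le\Delta,\qquad \big\|\mathbb E_v\big[I_v(z_i)(\Lambda^\rho_{\{i\}}(v)-1)\big]\big\|_2^2\le\Delta .$$
The variables $\mathbb E_vI_v(z_i)$ are i.i.d., with mean at least $\alpha$ and second moment at most $1+\mathbb E|\chi|\le2$. Also $b-\rho\alpha\le-\tau$ by (2). Therefore
$$\langle\!\langle A,M^\rho\rangle\!\rangle\le-\tau\Pr(\mathcal E)+2\sqrt\Delta+\sqrt{2/n}.$$
Comparing this with (6) proves the theorem. ∎

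## B Proofs for relaxations of sparse PCA

Both applications use the following prior.

**Lemma B.1.** *There is a finitely supported distribution $\pi$ on $k$-sparse unit vectors such that $X=q|\langle u,v\rangle|/2$ satisfies $\mathbb Ee^X\le4$ for independent $u,v\sim\pi$.*

*Proof.* Take $k$ disjoint blocks of $p=\min\{k,\lfloor d/k\rfloor\}$ coordinates. In each block, choose one coordinate uniformly and give it a uniform value in $\{\pm k^{-1/2}\}$. Then $k\langle u,v\rangle$ is a sum of $k$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/p$. Hence
$$\mathbb Ee^{\pm\sqrt{pk}\langle u,v\rangle}=\Big(1+\frac{\cosh\sqrt{p/k}-1}{p}\Big)^k\le e^{0.55}<2 .$$
Finally, $\sqrt{pk}\ge q/2$. ∎

### B.1 Proof of Theorem 3.1

Consider the fitting problem on $k$-sparse unit vectors with $Q=N(0,I_d)$ and $C_v=\{x:|\langle x,v\rangle|\ge\lambda/2\}$.

**A small SDP value gives a certificate.** For each $v$, fix an $m\times m$ preimage $B(v)\succeq0$ of $vv^\top$ in the representation of $\mathcal H$. Use the following 1-local features:

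- the constant 1, the coordinates of $v$, and the entries of $B(v)^{1/2}$;
- for each $i$, the functions $w_i$, $w_i\langle x_i,v\rangle$ and $w_i(\langle x_i,v\rangle^2-\lambda^2/4)_+^{1/2}$.

There are $m^2+d+3n+1$ of them.

Suppose that some admissible $\omega$ has SDP value at most $\lambda^2/10$. Restrict the semidefinite cone to the smallest face containing the feasible set, so that Slater's condition holds. Conic duality, as in [17], gives $A_0\succeq0$ and $c_0\ge0$ such that, for all $v$,
$$\frac{\lambda^2}{10}-\sum_i\omega_i\langle x_i,v\rangle^2=c_0+\big\|A_0^{1/2}B(v)^{1/2}\big\|_F^2 .$$
Now use the identity
$$\begin{aligned}0.7-\frac{|w|}n={}&\frac2{\lambda^2}\Big(\frac{\lambda^2}{10}-\sum_i\omega_i\langle x_i,v\rangle^2\Big)+\sum_i\Big(\frac1n-\frac{\omega_i}2\Big)(1-w_i)^2\\&+\frac2{\lambda^2}\sum_i\omega_i\Big[(1-w_i)^2\langle x_i,v\rangle^2+w_i\Big(\langle x_i,v\rangle^2-\frac{\lambda^2}4\Big)\Big].\end{aligned}$$
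On feasible pairs, the right side is a sum of squares of linear combinations of the features. So the system certifies $\mathrm{opt}\le0.7$.

**Such a certificate is unlikely.** Let $L_v$ be the density, relative to $Q$, of $\frac12N(\lambda v,I)+\frac12N(-\lambda v,I)$. Since $\lambda\ge3$, this family has fit $0.9$. Apply Theorem 2.2 with $\tau=0.1$, so that $D=O(\log^5(mnd))$.

With $\eta=2\lambda^2/q$ and $X$ as in Lemma B.1,
$$0\le\chi(u,v)=\cosh(\eta X)-1\le(\eta X)^2e^{\eta X}.$$
Choosing $c$ small makes $\eta\sqrt{nD}$ as small a constant as we wish. In particular, $j\eta\le1/2$ for $j\le\min\{n,D\}$. For these $j$, the bound $X^{2j}\le4^j(2j)!\,e^{X/2}$ gives
$$\binom nj\mathbb E\chi^j\le\frac{n^j}{j!}\cdot4(4\eta^2)^j(2j)!\le4(8nD\eta^2)^j .$$
Thus $\Delta_D$ is as small as we wish. For $n\ge C$, the certificate exists with probability at most $0.01$. ∎

### B.2 Proof of Corollary 3.2

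Assume $\sigma>0$, as the other case is trivial. Intersect $\mathcal H$ with the positive semidefinite cone. This gives a relaxation of size $m+d$ and can only lower the supremum.

Pair the samples and write $g_{2j-1}-g_{2j}=s_jx'_j$, where $s_j^2=\xi_{2j-1}^2+\xi_{2j}^2$. The $x'_j$ are i.i.d. standard Gaussian vectors. Since $\Pr(s_j^2\ge\sigma^2/5)=e^{-1/10}>0.9$, at least 80% of the pairs satisfy this inequality with probability at least $0.99$.

For any $S$ as in the statement, at least 80% of the pairs lie in $S$. So the set $J$ of pairs with both properties has $|J|\ge n/4$. Using $aa^\top+a'a'^\top\succeq\frac12(a-a')(a-a')^\top$, we get
$$\frac1{|S|}\sum_{i\in S}(g_i-\mu)(g_i-\mu)^\top\succeq\frac{\sigma^2}{40}\cdot\frac1{|J|}\sum_{j\in J}x'_jx_j'^\top .$$
Apply Theorem 3.1 to the $n/2$ vectors $x'_j$, with uniform weights on $J$. ∎

## C Proofs for robust sparse linear equations

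Constants in this appendix may depend on $\nu$, $t$ and $\epsilon$. We write $g$ for a standard Gaussian scalar.

### C.1 Proof of Theorem 4.2(a)

**Matching moments.** Choose $\eta\in(0,1)$ and $Y_0<\infty$ so that
$$f(y)=\frac{(1-\eta)1\{|y|\le Y_0\}}{K_{t-1}(y)}\qquad\text{satisfies}\qquad\mathbb E_\nu f>1-\epsilon .$$
Define a functional on polynomials by $\Gamma_y(p)=\mathbb Ep(g)-f(y)p(y)$. If $\deg p\le t-1$, Cauchy–Schwarz gives $p(y)^2\le K_{t-1}(y)\,\mathbb Ep(g)^2$. Hence
$$\Gamma_y(p^2)\ge\eta\,\mathbb Ep(g)^2,\qquad |\Gamma_y(zp^2)|\le(C+Y_0)\,\mathbb Ep(g)^2 .$$

We apply Gauss quadrature to $\Gamma_y$. Give the polynomials of degree at most $t-1$ the inner product $\Gamma_y(pp')$. The form $\Gamma_y(zpp')$ defines a symmetric operator $J_y$ of norm at most $Y=(C+Y_0)/\eta$, and $J_y^i1=z^i$ for $i\le t-1$. Its spectral measure at the vector 1 therefore has moments $\Gamma_y(z^j)$ for $j\le2t-1$.

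Add to this measure an atom of mass $f(y)$ at $y$. The result is a probability measure $\mu_y$ on $[-Y,Y]$ whose first $2t-1$ moments are Gaussian. It depends continuously on $y$ away from $|y|=Y_0$.

**The planted family.** Let $\pi$ be as in Lemma B.1. Define $\varrho\in(0,1)$ by $\sqrt{1-\varrho^2}=c_0\delta$, for a small constant $c_0$. Given $v$, draw $y\sim\nu$ and $\zeta\sim\mu_y$, and set $\langle x,v\rangle=\varrho\zeta+c_0\delta g$. On $v^\perp$, let $x$ be an independent standard Gaussian vector.

When $\zeta=y$, we have $|y-\langle x,v\rangle|\le c_0\delta(Y+|g|)$. For small $c_0$, the family thus has fit $\alpha$ for a constant $\alpha>1-\epsilon$ that does not depend on $\delta$.

By Mehler's formula,
$$L_v(x,y)=1+\sum_{j\ge2t}\varrho^jc_j(y)\,h_j(\langle x,v\rangle),\qquad c_j(y)=\int h_j\,d\mu_y .$$
The inequality $|h_j(z)|\le e^{z^2/4}$ [19] gives $|c_j(y)|\le C$. Since $\mathbb E[h_i(\langle x,u\rangle)h_j(\langle x,v\rangle)]=1\{i=j\}\langle u,v\rangle^j$ under $Q$,
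$$|\chi(u,v)|\le\frac{C|\langle u,v\rangle|^{2t}}{1-\varrho^2|\langle u,v\rangle|}.$$
This is at most $C|\langle u,v\rangle|^{2t}$ when $|\langle u,v\rangle|\le1/2$, and at most $C/\delta^2$ always.

**The low-degree bound.** Lemma B.1 gives
$$\mathbb E|\langle u,v\rangle|^{2tj}\le4\,(2tj)!\,(2/q)^{2tj},\qquad \Pr(|\langle u,v\rangle|>1/2)\le4e^{-q/4}.$$
Using $\binom nj\le(en/j)^j$, we obtain
$$\Delta_D\le4\sum_{j=1}^D\Big(\frac{CnD^{2t-1}}{q^{2t}}\Big)^j+4De^{-q/4}\Big(\frac{Cn}{\delta^2}\Big)^D .$$

Take $\tau=(\alpha-1+\epsilon)/2$ in Theorem 2.2. Then $D=O(q^{\gamma/(2t)})=O(q^{1/4})$. The ratio in the geometric sum is $O(q^{-\gamma/(2t)})$, and the last term is at most $\exp(O(q^{3/4})-q/4)$. So $\Delta_D=o(1)$. Since $n\ge q$, Theorem 2.2 completes the proof. ∎

### C.2 Proof of Theorem 4.2(b)

Choose $\eta\in(0,1)$ with $(1+\eta)^2\alpha_t+2\eta\le1-\epsilon$, and let
$$p_y(z)=\frac{1+\eta}{K_t(y)}\sum_{j=0}^th_j(y)h_j(z).$$
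Since $h_j'=\sqrt j\,h_{j-1}$, the vector $(h_0,\dots,h_t)$ solves a linear differential equation whose matrix has norm $\sqrt t$. For $|z-y|\le\delta_0$ and small $\delta_0$, this gives
$$p_y(z)\ge(1+\eta)\big(2-e^{\sqrt t\,\delta_0}\big)\ge1 .$$

Expand $p_y^2=\sum_{j=0}^{2t}f_j(y)h_j$. Then $f_0(y)=\mathbb Ep_y(g)^2=(1+\eta)^2/K_t(y)\le4$. By equivalence of norms on polynomials of degree $t$, every $f_j$ is bounded by a constant.

For unit $v$, we have $h_j(\langle x,v\rangle)=\langle\mathbf h_j(x),v^{\otimes j}\rangle$, where $\mathbf h_j$ is the normalized Hermite tensor. For $j\ge1$, its entries are centered polynomials of degree $j$ with variance at most 1. Put
$$E_j=\frac1n\sum_if_j(y_i)\,\mathbf h_j(x_i).$$
Given the responses, each entry of $E_j$ with $j\ge1$ is a centered Gaussian polynomial of degree $j$ and variance $O(1/n)$. Gaussian hypercontractivity and a union bound give $\|E_j\|_\infty\le C(\log d)^{j/2}/\sqrt n$ for all $1\le j\le2t$, with probability at least $0.995$. Together with Chebyshev's inequality for $E_0$ and the assumed sample size, this shows that, with probability at least $0.99$,
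$$R:=1-\epsilon-E_0-\sum_{j=1}^{2t}k^{j/2}\|E_j\|_\infty\ge0 .$$

Write $p_i=p_{y_i}(\langle x_i,v\rangle)$, and let $v_I$ be the entry of $v^{\otimes j}$ at $I\in[d]^j$. Then
$$\begin{aligned}1-\epsilon-\frac{|w|}n={}&R+\frac1n\sum_i\big[(p_i-w_ip_i)^2+w_i(p_i^2-1)\big]\\&+\sum_{j=1}^{2t}\Big[\|E_j\|_\infty\big(k^{j/2}-\|v\|_1^j\big)+\sum_{I\in[d]^j}\big(\|E_j\|_\infty|v_I|-E_{j,I}v_I\big)\Big].\end{aligned}$$
On feasible pairs, the right side is a sum of squares of linear combinations of the following features:

- the monomials in $v$ of degree at most $t$;
- $w_ip_i$ and $w_i(p_i^2-1)_+^{1/2}$, for $i\le n$;
- $(k^{j/2}-\|v\|_1^j)^{1/2}$ and $(\pm v_I)_+^{1/2}$, for $j\le2t$ and $I\in[d]^j$.

These form a 1-local system of size $O(n+d^{2t})$. ∎
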